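\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Exact Limits of Safely Upgrading an Estimator under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator is already running on a plant with bounded noise, and the true state is never observed. We call an upgrade \emph{safe} if its cumulative squared state error exceeds that of the installed estimator by at most a prescribed $\varepsilon>0$, at every time and for every admissible noise. We determine how good a safe upgrade can be, for nonlinear plants on compact sets with any bounded pre-estimator and for linear plants with a Luenberger pre-estimator. For stationary ergodic data, the answer is governed by the set of Bayes estimators of all admissible stationary models that produce the same data. The largest long-run improvement that can be guaranteed is the squared distance from the pre-estimator to this set. It is attained, without noise statistics, by a safe moving horizon scheme with a slowly growing horizon. On every admissible trajectory, the true error of this scheme decreases, up to $\varepsilon$, with a tuning parameter $\lambda\in[0,1]$. We also determine the smallest mean square error of a safe upgrade under a given stationary ergodic law. For observable linear plants with zero-mean i.i.d.\ noise, one estimator attains it without knowing the law. For plants such as the double integrator, with uniform noises and sufficiently small process noise, it equals the Bayes error.
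\end{abstract}

\section{Introduction}

Moving horizon estimation (MHE) estimates the state by optimizing over a window of recent data, which allows it to use known bounds on the noise \cite{Rao,Alessandri}. It is often proposed for a plant on which a classical estimator is already in service. Kong and Sukkarieh \cite{Kong2018}, adapting an idea from predictive control \cite{Kong2013}, asked for a \emph{metamorphic} upgrade: a family of estimators that starts from the installed pre-estimator and improves on it as a parameter $\lambda$ grows. Their monotonicity results concern a Riccati matrix, a Lyapunov decrement and a normalized error bound. Their evidence on the true error under noise is numerical. Other schemes built on a pre-estimator inherit its stability \cite{Sui,Schiller}, or bound the regret in the MHE cost \cite{Gharbi}. The multi-observer of \cite{Petri} improves a cost formed from output errors, and relating that cost to the state error is listed there as an open challenge. Online learning gives guarantees for output prediction \cite{Tsiamis}, but the lack of state information obstructs their extension to the state \cite{Ye}. The classical device that does reduce the true error is projection onto a convex set known to contain the state \cite{Simon}. It does nothing while the pre-estimate lies in that set, even if the pre-estimator is very poor.

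We ask how far the true error can be reduced without the risk of making it larger. Three answers are given.
\begin{itemize}
\item[(i)] For stationary ergodic data, Theorem \ref{th1} identifies the largest improvement that any causal estimator can guarantee. One MHE scheme attains it for all such data. The same scheme is safe, and monotone in $\lambda$ up to $\varepsilon$, on every admissible trajectory. The improvement is zero exactly when the pre-estimator is the Bayes estimator of some admissible stationary model of the data.
\item[(ii)] Theorems \ref{th2} and \ref{th3} identify the stationary estimators that can be followed safely, and the smallest mean square error compatible with safety. For observable linear plants with zero-mean i.i.d.\ noise, this error is attained without knowledge of the noise law.
\item[(iii)] Theorem \ref{th4} gives a class of plants for which safety costs nothing when the noises are uniform and the process noise is small. It contains the vehicle model used in \cite{Kong2018}.
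\end{itemize}
Section \ref{exam} shows that the error can fall by an arbitrarily large factor in a case where projection gains nothing. An advantage of the schemes is that the pre-estimator is left untouched. Their disadvantages are that the guarantee is cumulative, not instantaneous, and that the window problems must be solved globally. For linear plants with polytopic sets these problems are linear programs.

Several ingredients come from earlier work. In static problems, maximizing the worst-case gain over a baseline is known to be a projection \cite{Li}, and \cite{KongY} gives a no-arbitrage criterion for improving a predictor without labels. These are the closest results to (i) that we know. Judging a scheme by the worst explanation of the observations is familiar from partial monitoring \cite{Rustichini} and from denoising under channel uncertainty \cite{Gemelos}. Constant regret to a baseline, with observed losses, is due to \cite{EvenDar}. Our potential function comes from parameter-free online learning \cite{McMahan,Orabona} and is used in the spirit of defensive forecasting \cite{Vovk}. Lemma \ref{lm2}(iii) rests on a variational formula of the kind studied in \cite{McGoff}. Spending accumulated worst-case slack appears in mixed $H_2/H_\infty$ filtering \cite{Hassibi}, treating it as a multiplier in \cite{Neely}, and unbiased surrogates for a hidden signal in \cite{Weissman}.

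\textbf{Notation:} $|\cdot|$ and $\ip{\cdot}{\cdot}$ denote the Euclidean (for matrices, Frobenius) norm and inner product; $\|\cdot\|$ is the $L^2$ norm; $[a,b]$ stacks two vectors when it is not an interval; $s_+=\max\{s,0\}$; intervals of time consist of integers; a.s.\ stands for almost surely.

\section{\label{main1}Metamorphic MHE without Noise Statistics}

We describe the plant and the pre-estimate $\widetilde x_t$ together, through the hidden error $e_t=x_t-\widetilde x_t\in\mathbf R^n$ and an observed data vector $z_t$. The model is
\begin{equation}
(e_t,z_t,e_{t+1})\in\mathcal R, \label{model}
\end{equation}
where $\mathcal R\subset\mathscr E\times\mathcal Z\times\mathscr E$ and the sets $\mathcal R,\mathscr E,\mathcal Z$ are known and compact. A finite or infinite trajectory satisfying (\ref{model}) is \emph{admissible}, and its error sequence is then \emph{consistent} with the record $z$. Two cases are of interest.

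\emph{Case (N).} The plant is $x_{t+1}=F(x_t,u_t,w_t)$, $y_t=H(x_t,v_t)$, with $F,H$ continuous. The variables $x_t,u_t,w_t,v_t,\widetilde x_t$ lie in known compact sets, and the pre-estimator may be a black box. Take $z_t=[u_t,y_t,\widetilde x_t,\widetilde x_{t+1}]$, and let $\mathcal R$ be the set of triples that these equations allow. If estimates may use the current measurement, include $y_{t+1}$ in $z_t$.

\emph{Case (L).} The plant and the pre-estimator are
\begin{equation}
x_{t+1}=Ax_t+w_t,\quad y_t=Cx_t+v_t,\quad
\widetilde x_{t+1}=A\widetilde x_t+Lz_t,\quad z_t=y_t-C\widetilde x_t. \label{linear}
\end{equation}
Here $w_t\in\mathcal W$, $v_t\in\mathcal V$, both sets are compact, convex and contain the origin, and $A_L=A-LC$ is Schur stable. As in \cite{Kong2018}, $\mathscr E$ is a compact convex robustly invariant set for the error, and $e_0\in\mathscr E$. Then (\ref{model}) reads $e_{t+1}-Ae_t+Lz_t\in\mathcal W$, $z_t-Ce_t\in\mathcal V$. The state itself need not be bounded.

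An upgrade is an estimate $\widetilde x_t+d_t$, where the \emph{correction} $d_t$ is a Borel function of $z_0,\dots,z_{t-1}$. If the error is $a$, the correction $d$ reduces the squared error by
\[
\pi(d,a)=|a|^2-|a-d|^2=2\ip{d}{a}-|d|^2 .
\]
This is affine in $a$, and
\begin{equation}
\pi(d,a)-\pi(b,a)=2\ip{a-d}{d-b}+|d-b|^2=2\ip{a-b}{d-b}-|d-b|^2. \label{identity}
\end{equation}
The \emph{guaranteed gain} over an interval $I$ is
\begin{equation}
G_I(d)=\min_a\ \sum_{t\in I}\pi(d_t,a_t)\quad\text{s.t. }(a_t,z_t,a_{t+1})\in\mathcal R,\ t\in I. \label{MHE}
\end{equation}
It can be computed from the data, and it is superadditive over adjacent intervals. We call $d$ \emph{$\varepsilon$-safe} if $G_{[0,T)}(d)\ge-\varepsilon$ always, that is, if
\[
\sum_{t<T}|x_t-\widetilde x_t-d_t|^2\le\sum_{t<T}|x_t-\widetilde x_t|^2+\varepsilon
\]
for every $T$ and every admissible trajectory.

Safety is a strong requirement. In case (L), if $\mathcal W$ and $\mathcal V$ are neighborhoods of the origin, then $e\equiv0$ is consistent with every uniformly small record. A safe correction must be square summable on all such records. Hence no correction that acts on small $z$ as a fixed nonzero linear filter is safe.

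Let $\mathcal B\supset\mathscr E$ be a closed ball of radius $r$ about the origin, and let $\Pi$ be the projection onto it. Since $|a-\Pi d|\le|a-d|$ for $a\in\mathcal B$, we may and do assume that competing corrections take values in $\mathcal B$. For $d,b,a\in\mathcal B$ we have $|\pi(d,a)|\le3r^2$ and $|\pi(d,a)-\pi(b,a)|\le4r|d-b|$.

\subsection{Learning from the least favorable trajectory}

Problem (\ref{MHE}) has the constraints of an MHE problem. Its cost, however, selects the trajectory on which the corrections just made did worst. We train the next corrections on that trajectory.

A \emph{round} $R$ consists of $K$ consecutive windows $I_0,\dots,I_{K-1}$ of length $N$. Let $\phi_t$ be a vector of features of $z_0,\dots,z_{t-1}$ with $|\phi_t|\le1$. For a budget $\varepsilon>0$, put
\[
\eta=\frac1{2rN\sqrt K},\qquad \Psi(S)=\cosh(\eta|S|),\qquad
\alpha_k=\frac\varepsilon2\Big(1+\frac2K\Big)^{-k}.
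\]
Start from the zero matrix $S_0$. During window $I_k$, use
\begin{equation}
d_t=\Pi(\Theta_k\phi_t),\qquad \Theta_k=\alpha_{k+1}\nabla\Psi(S_k). \label{correction}
\end{equation}
At the end of the window, solve (\ref{MHE}) with $I=I_k$ and call the lexicographically smallest minimizer $\widehat e$. Then update
\begin{equation}
S_{k+1}=S_k+\sum_{t\in I_k}(\ell_t-d_t)\phi_t^{\mathrm T}. \label{update}
\end{equation}
In this section the \emph{labels} are $\ell_t=\widehat e_t$. Other labels are used in Section \ref{main2}. We write $\Gamma_R(b)=\sum_kG_{I_k}(b)$, so that $\Gamma_R(b)\le G_R(b)$.

\begin{proposition}\label{prop1}
For a matrix $\Theta$, put $\beta=2rN\sqrt K|\Theta|$ and $\mathcal L(\Theta)=\varepsilon+2\beta\ln(1+11\beta/\varepsilon)$. We have:

(i) for any labels in $\mathcal B$, $\ 2\sum_{t\in R}\ip{\ell_t-d_t}{d_t-\Theta\phi_t}\ge-\mathcal L(\Theta)$;

(ii) if $\ell=\widehat e$, then $\Gamma_R(d)\ge\Gamma_R(\Theta\phi)-\mathcal L(\Theta)$;

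(iii) if $\ell=\widehat e$, then $2\sum_{t\in R'}\ip{d_t}{e_t-d_t}\ge-\varepsilon$ for every initial part $R'$ of $R$ and every admissible trajectory.
\end{proposition}

\begin{pf}
The Hessian of $\Psi$ is at most $\eta^2\Psi$ times the identity. If $|X|\le2rN$, then $\eta|X|\le K^{-1/2}$, and $\Psi\le\exp(1)\Psi(S)$ on the segment from $S$ to $S+X$. Taylor's formula gives
\[
\Psi(S+X)\le(1+2/K)\Psi(S)+\ip{\nabla\Psi(S)}{X}.
\]
Let $I'\subset I_k$, $a_t\in\mathcal B$, and $X=\sum_{t\in I'}(a_t-d_t)\phi_t^{\mathrm T}$. The projection in (\ref{correction}) satisfies $\ip{\Theta_k\phi_t-d_t}{a_t-d_t}\le0$. Multiplying the last display by $\alpha_{k+1}$ therefore yields
\begin{equation}
\alpha_{k+1}\Psi(S_k+X)\le\alpha_k\Psi(S_k)+\sum_{t\in I'}\ip{d_t}{a_t-d_t}. \label{key}
\end{equation}

(i): Sum (\ref{key}) over the windows with $a=\ell$, and put $s=\eta|S_K|$. Since $\sum_{t\in R}\ip{\ell_t-d_t}{\Theta\phi_t}=\ip{\Theta}{S_K}\le\beta s$ and $\alpha_K\ge\frac\varepsilon2\exp(-2)$,
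\[
\sum_{t\in R}\ip{\ell_t-d_t}{d_t-\Theta\phi_t}\ge\frac\varepsilon4\exp(s-2)-\beta s-\frac\varepsilon2 .
\]
For $\beta>0$, the minimum over real $s$ of the first two terms is $-\beta\ln(4\exp(1)\beta/\varepsilon)$. As $4\exp(1)<11$, (i) follows. The case $\beta=0$ is immediate.

(ii): By (\ref{identity}) and (i),
$\Gamma_R(d)=\sum_{t\in R}\pi(d_t,\widehat e_t)\ge\sum_{t\in R}\pi(\Theta\phi_t,\widehat e_t)-\mathcal L(\Theta)$.
The last sum is at least $\Gamma_R(\Theta\phi)$.

(iii): Sum (\ref{key}) with $a=\widehat e$ on the windows contained in $R'$, and with $a=e$ on the remaining part of $R'$. On each complete window $e$ is feasible in (\ref{MHE}), so $\sum\ip{d_t}{e_t}\ge\sum\ip{d_t}{\widehat e_t}$ there. Since $\Psi>0$ and $\alpha_0\Psi(0)=\varepsilon/2$, the claim follows.
\end{pf}

For linear plants, the windows can be joined to give a deterministic finite-time comparison with the best fixed rule.

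\begin{corollary}\label{cor1}
In case (L), assume that the record is produced by process noise that stays at distance at least $\kappa>0$ from the complement of $\mathcal W$. Run one round of length $T=N^3$, with $K=N^2$. Then for every $\Theta$,
\[
G_{[0,T)}(d)\ge G_{[0,T)}(\Theta\phi)-\mathcal L(\Theta)-4\beta(1+2r/\kappa),\qquad \beta=2r|\Theta|T^{2/3}.
\]
\end{corollary}

\begin{pf}
On a window $I=[s,s+N)$, let $a$ attain $G_I(\Theta\phi)$, and let $w'$ be its process noise. For $s\le t\le s+N$ put
\[
\chi_t=\Big(1+\frac\kappa{2r}\Big)^{-\min\{t-s,\,s+N-t\}},\qquad a'_t=\chi_te_t+(1-\chi_t)a_t .
\]
The process noise of $a'$ is $\chi_tw_t+(1-\chi_t)w'_t+(\chi_{t+1}-\chi_t)(e_{t+1}-a_{t+1})$. The last term has norm at most $\kappa\chi_t$, so this noise lies in $\mathcal W$. The other constraints hold by convexity. Since $a'=e$ at both ends of each window, the pieces form one consistent sequence. Finally, $\sum_t\chi_t\le2(1+2r/\kappa)$, so replacing $a$ by $a'$ changes the cost by at most $8r|\Theta|(1+2r/\kappa)$ per window. Sum over the $K$ windows and apply Proposition \ref{prop1}(ii).
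\end{pf}

The complete scheme lets the horizon and the features grow. \emph{Epoch} $j=1,2,\dots$ consists of $j$ rounds, each with $N=K=j$ and budget $\varepsilon_j=\varepsilon/(j^2(j+1))$. The budgets of all rounds add up to $\varepsilon$, and the horizon at time $t$ is $O(t^{1/4})$. List the monomials in the entries of $z_{t-1},z_{t-2},\dots$ so that the $i$-th uses only lags smaller than $i$, and scale it to be bounded by $2^{-i}$. In epoch $j$, $\phi_t$ consists of the first $j$ of them.

Any polynomial rule $b_t=b(z_{t-1},z_{t-2},\dots)$ equals $\Theta\phi_t$ in all late epochs, with $|\Theta|$ fixed. Its loss $\mathcal L(\Theta)$ per round is $O(j^{3/2}\ln j)$, while a round has length $j^2$. Its total loss up to time $T$ is therefore $o(T)$. The number of windows before $T$ and the length of the current epoch are also $o(T)$. Thus limits of time averages of bounded terms may be computed along the ends of epochs.

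\subsection{The largest guaranteed improvement}

Let $P$ be a stationary law on $\mathcal Z^{\mathbf Z}$, and let $\mathcal F_t$ be generated by the $z_s$ with $s<t$. For a function $f$ of the two-sided record, $f_t$ denotes its value on the record shifted by $t$. A stationary correction is an element of $\mathcal H=L^2(\mathcal F_0,P;\mathbf R^n)$. The pre-estimator is the origin of $\mathcal H$.

A \emph{model of the data} is a stationary law $Q$ of two-sided admissible trajectories under which $z$ has law $P$. Let $\mathcal Q(P)$ be the set of these models. No amount of data distinguishes between them. If it is nonempty, define
\begin{equation}
\mathcal M=\{m^Q=\E_Q[e_0\mid\mathcal F_0]:Q\in\mathcal Q(P)\},\qquad
g(b)=\min_{m\in\mathcal M}\E\,\pi(b,m). \label{M}
\end{equation}
Thus $\mathcal M$ consists of the Bayes corrections of all models of the data.

The set $\mathcal Q(P)$ is convex and weakly compact. For continuous $b\in\mathcal H$, the number $\E\ip{b}{m^Q}=\E_Q\ip{b}{e_0}$ is affine and continuous in $Q$. By density, the same holds for all $b\in\mathcal H$. Hence $\mathcal M$ is convex and weakly compact, and $g$ is concave and continuous. Let $m^\circ$ be the point of least norm in $\mathcal M$, and put
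\[
\Delta=\Delta(P)=\|m^\circ\| .
\]
Since $\E\ip{m^\circ}{m}\ge\Delta^2$ on $\mathcal M$,
\begin{equation}
g(m^\circ)=\Delta^2,\qquad g(b)\le\E\,\pi(b,m^\circ)=\Delta^2-\|b-m^\circ\|^2 . \label{geometry}
\end{equation}

A record has \emph{empirical law $P$ along} $T_i\to\infty$ if $T_i^{-1}\sum_{t<T_i}f_t\to\E_Pf$ for all continuous $f$. Here and below, sequences are extended arbitrarily to times at which they are undefined. By compactness, every record has an empirical law along a subsequence of any given sequence of times.

\begin{lemma}\label{lm1}
Assume that a record has empirical law $P$ along $T_i$. For each $i$, let $a^i$ be a sequence in $\mathscr E$ that satisfies (\ref{model}) with this record at all but $o(T_i)$ of the times $t<T_i$. Then $\mathcal Q(P)$ is nonempty, and $\liminf_iT_i^{-1}\sum_{t<T_i}\pi(b_t,a^i_t)\ge g(b)$ for every continuous $b\in\mathcal H$.
\end{lemma}

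\begin{pf}
Average the point masses at the first $T_i$ shifts of $(a^i,z)$. Pass to a subsequence that realizes the lower limit and along which these averages converge weakly to some $Q$. The law $Q$ is stationary, has marginal $P$, and gives mass one to the closed set $\{(e_0,z_0,e_1)\in\mathcal R\}$. So $Q\in\mathcal Q(P)$, and the limit is $\E_Q\pi(b,e_0)=\E\,\pi(b,m^Q)\ge g(b)$.
\end{pf}

\begin{lemma}\label{lm2}
Assume that $P$ is ergodic and $\mathcal Q(P)$ is nonempty. Each of the following holds a.s.

(i) Let $Q\in\mathcal Q(P)$ and $f^Q=\E_Q[e_0\mid z_s,\,s\in\mathbf Z]$. Then $G_I(d)\le\sum_{t\in I}\pi(d_t,f^Q_t)$ for all $I$ and all sequences $d$.

(ii) Let $f$ be a bounded function of the record and $m=\E[f\mid\mathcal F_0]$. If the $h_t$ are uniformly bounded and $\mathcal F_t$-measurable, then $\sum_{t<T}\ip{h_t}{f_t-m_t}=o(T)$.

(iii) If $b\in\mathcal H$ takes values in $\mathcal B$, then $\sum_I\big|G_I(b)-|I|g(b)\big|=o(T)$, where the sum is over the windows completed by time $T$ and $|I|$ is the length of $I$.
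\end{lemma}

\begin{pf}
(i): Under $Q$, the conditional law of $e$ given $z$ is a.s.\ carried by consistent sequences. Each of them bounds $G_I(d)$ from above. Average these bounds, using that $\pi$ is affine in its second argument.

(ii): Let $f^l=\E[f\mid\mathcal F_l]$, $l\ge1$. Along each residue class modulo $l$, the terms $\ip{h_t}{f^l_t-m_t}$ are bounded martingale differences, so their sum is $o(T)$. By the ergodic theorem, the average of $|f_t-f^l_t|$ tends to $\E|f-f^l|$, which vanishes as $l\to\infty$.

(iii): The process $G_I(b)$ is stationary, superadditive and bounded by $3r^2|I|$ in absolute value. By Kingman's theorem \cite{Kingman}, $G_{[0,l)}(b)/l$ tends a.s.\ and in $L^1$ to a constant $\gamma(b)$. Part (i) gives $\gamma(b)\le g(b)$. For continuous $b$, apply Lemma \ref{lm1} to a typical record and to the minimizers of (\ref{MHE}) on $[0,l)$. This gives $\gamma(b)\ge g(b)$. Among $\mathcal B$-valued functions, the continuous ones are $L^1$-dense, and both $\gamma$ and $g$ are $L^1$-Lipschitz. Hence $\gamma(b)=g(b)$.

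Now cut a window $I$ into pieces of length $l$ and two shorter end pieces, and average over the $l$ possible offsets. Superadditivity gives
\[
G_I(b)\ge\sum_{t\in I}G_{[t,t+l)}(b)/l-9r^2l .
\]
There are $o(T)$ windows, so the ergodic theorem yields
\[
\limsup_TT^{-1}\sum_I\big(|I|g(b)-G_I(b)\big)_+\le\E\big|G_{[0,l)}(b)/l-g(b)\big| .
\]
The right side vanishes as $l\to\infty$. On the other hand, when $T$ ends a window, $\sum_IG_I(b)\le G_{[0,T)}(b)=Tg(b)+o(T)$. So the deviations of the opposite sign also sum to $o(T)$.
\end{pf}

\begin{theorem}\label{th1}
Let $d$ be produced by the complete scheme, and let $\mathcal J_T(\lambda)=\sum_{t<T}|x_t-\widetilde x_t-\lambda d_t|^2$. We have:

(i) for every admissible trajectory, every $T$ and every $\lambda\in[0,1]$,
\[
\frac{d\mathcal J_T}{d\lambda}\le\varepsilon-2(1-\lambda)\sum_{t<T}|d_t|^2 ,
\]
and in particular each $\lambda d$ is $\varepsilon$-safe;

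(ii) if the record of an admissible trajectory has empirical law $P$ along $T_i$, then $\liminf_iG_{[0,T_i)}(d)/T_i\ge\Delta(P)^2$;

(iii) if the data have an ergodic law $P$ with $\mathcal Q(P)$ nonempty, then every correction $d'$, even one designed for $P$, satisfies $\limsup_TG_{[0,T)}(d')/T\le\Delta^2$ a.s., whereas a.s.
\[
G_{[0,T)}(d)/T\to\Delta^2,\qquad T^{-1}\sum_{t<T}|d_t-m^\circ_t|^2\to0 .
\]
\end{theorem}

\begin{pf}
(i): The derivative equals $-2\sum_{t<T}\ip{d_t}{e_t-d_t}-2(1-\lambda)\sum_{t<T}|d_t|^2$. Sum Proposition \ref{prop1}(iii) over the rounds.

(ii): Fix a polynomial rule $b$. Superadditivity and Proposition \ref{prop1}(ii) give $G_{[0,T)}(d)\ge\sum_IG_I(b)-o(T)$. Concatenate the minimizers of the $G_I(b)$. The resulting sequence violates (\ref{model}) only at the ends of windows and in the last, incomplete window. By Lemma \ref{lm1}, the lower limit is at least $g(b)$. Polynomials are dense in $\mathcal H$, so we may let $b\to m^\circ$ and use (\ref{geometry}).

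(iii): Take $Q$ with $m^Q=m^\circ$. Lemma \ref{lm2}(i), (ii) and the ergodic theorem give, a.s.,
\begin{equation}
G_{[0,T)}(d')\le\sum_{t<T}\pi(d'_t,m^\circ_t)+o(T)
=T\Delta^2-\sum_{t<T}|d'_t-m^\circ_t|^2+o(T). \label{converse}
\end{equation}
This proves the upper bound. Almost every record has empirical law $P$ along all $T$, so (ii) and (\ref{converse}) with $d'=d$ give the two limits.
\end{pf}

Parts (i) and (ii) use no probabilistic assumption. Part (i) also transfers stability. The error is bounded by $2r$, and every bound on the cumulative error of the pre-estimator is inherited up to $\varepsilon$. In case (L) without noise, the error is thus square summable and tends to zero. Part (i) remains true if (\ref{MHE}) is relaxed to a larger compact set of $\mathcal B$-valued sequences, since its proof needs only that the true error is feasible.

For ergodic data we obtain an alternative. Either the pre-estimator is the conditional mean of the state in some model of the data, or it can be safely improved at a positive rate per step. In the limit, the upgraded estimator is itself such a conditional mean.

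\section{\label{main2}Metamorphic MHE with a Reference Estimator}

The scheme above is optimal for the least favorable model. A designer may instead have a preferred estimator, and wish to follow it as closely as safety permits.

Let $\overline e_t$ be a \emph{reference} estimate of $e_t$, computed from the data available at the end of the window containing $t$. We take $r$ large enough that $\overline e_t\in\mathcal B$. When the data have an ergodic law $P$, we assume that for some $\mathcal B$-valued function $\overline f$ of the record,
\begin{equation}
T^{-1}\sum_{t<T}|\overline e_t-\overline f_t|\to0\quad\text{a.s.} \label{reference}
\end{equation}
The target is $\overline m=\E[\overline f\mid\mathcal F_0]$. If the reference is a stationary causal estimator, the target is that estimator itself. Define the closed convex set
\[
\mathcal S=\{b\in\mathcal H:g(b)\ge0\}=\bigcap_{m\in\mathcal M}\{b:\|b-m\|\le\|m\|\},
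\]
and let $d^\star$ be the projection of $\overline m$ onto $\mathcal S$.

\subsection{A self-tuning combination of the two labels}

\begin{proposition}\label{prop2}
If $\Delta=0$, then $\mathcal S=\{0\}$. If $\Delta>0$, there exist $\mu^\star\in(0,1]$ and $m^\star\in\mathcal M$ such that
\begin{equation}
d^\star=\mu^\star\overline m+(1-\mu^\star)m^\star,\qquad
g(d^\star)=\E\,\pi(d^\star,m^\star),\qquad (1-\mu^\star)g(d^\star)=0 . \label{KKT}
\end{equation}
\end{proposition}

\begin{pf}
The first claim follows from (\ref{geometry}). For the second, $d^\star$ maximizes $\E\,\pi(b,\overline m)$ subject to $g(b)\ge0$, and $m^\circ$ is strictly feasible. The Lagrange multiplier theorem for convex programs \cite[Ch.~8]{Luenberger} gives $\mu^\star\in(0,1]$ such that $(1-\mu^\star)g(d^\star)=0$ and $d^\star$ maximizes $\mu^\star\E\,\pi(b,\overline m)+(1-\mu^\star)g(b)$ over $\mathcal H$. This is the function $g$ with $\mathcal M$ replaced by $\mu^\star\overline m+(1-\mu^\star)\mathcal M$. As in (\ref{geometry}), its unique maximizer is the point of least norm in that set, which gives the first equality. If $\mu^\star<1$, minimality of the norm shows that $m^\star$ minimizes $\E\ip{d^\star}{m}$ over $\mathcal M$. If $\mu^\star=1$, choose $m^\star$ to be any such minimizer.
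\end{pf}

Formula (\ref{KKT}) suggests mixing the reference with the least favorable trajectory. The weight $\mu^\star$ is unknown, so we let the accumulated guaranteed gain determine it.

Keep the epochs, rounds and features of Section \ref{main1}. In epoch $j$, put $p_j=6r^2j^{7/3}$ and
\[
\lambda(c)=\min\{1,c\},\qquad\mu(c)=\min\{1,\,j^{-1/3}(c-1)_+\} .
\]
Start the epoch with the \emph{credit} $c=j\varepsilon_j/p_j$. At the start of a round $R$, set $\lambda_R=\lambda(c)$ and $\mu_R=\mu(c)$. Run (\ref{correction})--(\ref{update}) with the following labels and state estimate, and update the credit at the end of the round:
\begin{equation}
\ell_t=\mu_R\overline e_t+(1-\mu_R)\widehat e_t,\qquad
\widehat x_t=\widetilde x_t+\lambda_Rd_t,\qquad
c\leftarrow c+\lambda_R\Gamma_R(d)/p_j . \label{scheme2}
\end{equation}
As the credit grows, the estimator moves from the pre-estimator to that of Theorem \ref{th1}, and from there towards the reference.

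\begin{theorem}\label{th2}
(i) The estimator (\ref{scheme2}) is $\varepsilon$-safe, whatever the reference.

Assume further that the data have an ergodic law $P$, that $\mathcal Q(P)$ is nonempty, and that (\ref{reference}) holds. Then:

(ii) $T^{-1}\sum_{t<T}|\widehat x_t-\widetilde x_t-d^\star_t|^2\to0$ a.s.;

(iii) every correction $d'$ that is $\varepsilon'$-safe for some finite $\varepsilon'$ satisfies
\[
\liminf_TT^{-1}\sum_{t<T}|d'_t-\overline m_t|^2\ge\|d^\star-\overline m\|^2\quad\text{a.s.}
\]
\end{theorem}

\begin{pf}
(i): We have $\pi(\lambda d,a)\ge\lambda\pi(d,a)$ for $\lambda\in[0,1]$. So the true gain over a complete round is at least $\lambda_R\Gamma_R(d)$, which is $p_j$ times the change of credit. Since $3r^2j^2\lambda_R\le p_jc/2$, the credit stays positive, and the true gain over part of a round is at least $-p_jc/2$. The gain over any initial part of epoch $j$ is therefore at least $-j\varepsilon_j$. Finally, $\sum_jj\varepsilon_j=\varepsilon$.

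If $\Delta=0$, then (\ref{converse}) shows that every safe $\mathcal B$-valued correction satisfies $\sum_{t<T}|d'_t|^2=o(T)$. This proves (ii) and (iii), since $d^\star=0$. From now on let $\Delta>0$. Take $Q$ with $m^Q=m^\star$, and write $f^\star=f^Q$.

(ii): All sums over $R$ run over the rounds before the end $T$ of an epoch. Write $X_R\lesssim Y_R$ if $\sum_R(X_R-Y_R)_+=o(T)$ a.s., and $X_R\approx Y_R$ if this holds in both directions. Put
\[
U_R(b)=\sum_{t\in R}\pi(b_t,\overline e_t),\qquad D_R=\sum_{t\in R}|d_t-d^\star_t|^2 .
\]

\emph{Step 1: a lower bound from learning.} Let $b\in\mathcal H$ take values in $\mathcal B$. Then $\sum_{t\in R}\ip{\ell_t-d_t}{d_t-b_t}\gtrsim0$. Indeed, Proposition \ref{prop1}(i) gives this for any polynomial $b'$. Replacing $b'$ by $b$ costs at most $2r|b_t-b'_t|$ per step, and the limiting average $2r\E|b-b'|$ can be made arbitrarily small. Now use (\ref{identity}), the affinity of $\pi$ in the label, and $\sum_{t\in R}\pi(b_t,\widehat e_t)\ge\Gamma_R(b)$. We obtain
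\begin{equation}
\mu_R[U_R(d)-U_R(b)]+(1-\mu_R)[\Gamma_R(d)-\Gamma_R(b)]\gtrsim\sum_{t\in R}|d_t-b_t|^2 . \label{lower}
\end{equation}

\emph{Step 2: an upper bound from optimality.} By Lemma \ref{lm2}(iii), $\Gamma_R(d^\star)\approx|R|g(d^\star)$. The differences $\sum_{t\in R}\pi(d^\star_t,f^\star_t)-\Gamma_R(d^\star)$ are nonnegative by Lemma \ref{lm2}(i). They sum to $o(T)$ by (\ref{KKT}) and the ergodic theorem. Applying Lemma \ref{lm2}(i) to $d$ as well gives
\[
\Gamma_R(d)-\Gamma_R(d^\star)\lesssim\sum_{t\in R}[\pi(d_t,f^\star_t)-\pi(d^\star_t,f^\star_t)] .
\]
Put $f=\mu^\star\overline f+(1-\mu^\star)f^\star$ and $Y_R=2\sum_{t\in R}\ip{f_t-d^\star_t}{d_t-d^\star_t}$. From (\ref{reference}) and (\ref{identity}),
\begin{equation}
\mu^\star[U_R(d)-U_R(d^\star)]+(1-\mu^\star)[\Gamma_R(d)-\Gamma_R(d^\star)]\lesssim Y_R-D_R . \label{upper}
\end{equation}
We have $\E[f\mid\mathcal F_0]=d^\star$, and $\mu_R$ is known at the start of $R$. Hence $\sum_R\mu_RY_R=o(T)$ by Lemma \ref{lm2}(ii). Multiply (\ref{lower}), with $b=d^\star$, by $\mu^\star$, and subtract $\mu_R$ times (\ref{upper}). The terms in $U_R$ cancel, leaving
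\begin{equation}
\mu^\star\sum_RD_R+g(d^\star)\sum_R(\mu^\star-\mu_R)|R|\le\sum_R(\mu^\star-\mu_R)\Gamma_R(d)+o(T). \label{combined}
\end{equation}

\emph{Step 3: the credit controls the right side.} In epoch $j$, define for $c>0$
\[
\Phi(c)=\int_1^c\frac{\mu^\star-\mu(s)}{\lambda(s)}\,ds .
\]
Then $\Phi\le j^{1/3}$ everywhere, and $\Phi\ge-O(\ln j)$ at the initial credit. A round changes $c$ by $\lambda(c)\zeta$, where $\zeta=\Gamma_R(d)/p_j$ and $|\zeta|\le j^{-1/3}/2$. By the mean value theorem, $\Phi$ changes by
\[
\zeta\,\frac{\lambda(c)}{\lambda(c')}\,(\mu^\star-\mu(c'))\qquad\text{for some $c'$ with }|c'-c|\le\lambda(c)|\zeta| .
\]
The functions $\lambda(\cdot)$ and $\mu(\cdot)$ are 1-Lipschitz, so this is within $3\zeta^2$ of $(\mu^\star-\mu_R)\zeta$. Summing over the $j$ rounds of the epoch gives
\[
\sum_{R\text{ in epoch }j}(\mu^\star-\mu_R)\Gamma_R(d)\le p_j\,O(j^{1/3})=O(j^{8/3}).
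\]
The epoch has length $j^3$. Hence the right side of (\ref{combined}) is at most $o(T)$.

\emph{Step 4: conclusion.} By (\ref{KKT}), either $g(d^\star)=0$, or $g(d^\star)>0$ and $\mu^\star=1$. So both terms on the left of (\ref{combined}) are nonnegative, and $\sum_RD_R=o(T)$. Since $\lambda_R<1$ implies $\mu_R=0$, it remains to show that the rounds with $\mu_R=0$ have total length $o(T)$. If $g(d^\star)>0$, this follows from (\ref{combined}). If $g(d^\star)=0$, then $\sum_RD_R=o(T)$ gives $\Gamma_R(d)\approx\Gamma_R(d^\star)\approx0$. But on the rounds with $\mu_R=0$, (\ref{lower}) with $b=m^\circ$ gives $\Gamma_R(d)\gtrsim\Gamma_R(m^\circ)\approx|R|\Delta^2$. As $\Delta>0$, their total length is $o(T)$.

(iii): Safety and Lemma \ref{lm2}(i), (ii) give $\sum_{t<T}\pi(d'_t,m^\star_t)\ge-o(T)$. By (\ref{KKT}),
\[
\mu^\star\pi(d'_t,\overline m_t)+(1-\mu^\star)\pi(d'_t,m^\star_t)=\pi(d'_t,d^\star_t)\le|d^\star_t|^2,
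\qquad\|d^\star\|^2=\mu^\star\E\,\pi(d^\star,\overline m).
\]
Averaging and dividing by $\mu^\star$ gives $\limsup_TT^{-1}\sum_{t<T}\pi(d'_t,\overline m_t)\le\E\,\pi(d^\star,\overline m)$. This is the claim, by the definition of $\pi$.
\end{pf}

\subsection{Mean square error analysis}

Suppose now that the true process $(e_t,z_t)$ is admissible, stationary and ergodic. Denote
\[
m^B=\E[e_0\mid\mathcal F_0],\quad J_0=\E|e_0|^2,\quad J_B=\E|e_0-m^B|^2,\quad
\rho=\sup_{m\in\mathcal M}\|m-m^B\| .
\]
Thus $J_0$ is the error of the pre-estimator, $J_B$ is the Bayes error, and $\rho$ measures how much the models of the data disagree. Put
\[
J^\star=J_B+\min_{b\in\mathcal S}\|b-m^B\|^2 .
\]

\begin{theorem}\label{th3}
Assume that the true process is admissible, stationary and ergodic. We have:

(i) every correction $d'$ that is $\varepsilon'$-safe for some finite $\varepsilon'$ satisfies $\liminf_TT^{-1}\sum_{t<T}\E|e_t-d'_t|^2\ge J^\star$;

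(ii) if the law of the process is known, a suitable reference makes $T^{-1}\sum_{t<T}|x_t-\widehat x_t|^2\to J^\star$ a.s.\ for the estimator (\ref{scheme2});

(iii) in case (L) with $(A,C)$ observable, a single reference, depending only on $A,C,L$, achieves this whenever $\E\big[[w_t,v_t]\mid\mathcal F_t\big]=0$, and in particular in steady state for all zero-mean i.i.d.\ noises in $\mathcal W\times\mathcal V$;

(iv) $J^\star\le J_B+\rho^2$, and $J^\star=J_B$ if $J_0-J_B\ge4\rho^2$.
\end{theorem}

\begin{pf}
The reference $\overline e_t=\E[e_t\mid z_0,\dots,z_{t-1}]$ satisfies (\ref{reference}) with $\overline f=m^B$. To see this, put $m^k=\E[e_0\mid z_{-k},\dots,z_{-1}]$. The upper limit in (\ref{reference}) is at most $\E\sup_{k\ge l}|m^k-m^B|$ for every $l$, and this tends to zero by martingale convergence.

(i): We have $\E|e_t-d'_t|^2=J_B+\E|d'_t-m^B_t|^2$. Apply Theorem \ref{th2}(iii) with $\overline m=m^B$, and Fatou's lemma.

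(ii): For any reference with $\overline m=m^B$, Theorem \ref{th2}(ii) and the ergodic theorem give the limit $\E|e_0-d^\star|^2=J^\star$.

(iii): We use the MHE of the initial state \cite{Alessandri}, with zero weight on the prior. Let $\mathcal O^\dagger$ be the pseudoinverse of the observability matrix, and put
\[
\overline f_t=\mathcal O^\dagger[y_t,\dots,y_{t+n-1}]-\widetilde x_t .
\]
Since $y_{t+k}-CA^k\widetilde x_t=z_{t+k}+\sum_{i<k}CA^{k-1-i}Lz_{t+i}$, this is a fixed linear function of $z_t,\dots,z_{t+n-1}$, and it is bounded. Let $\overline e_t=\overline f_t$ if these data are available at the end of the window, and $\overline e_t=0$ otherwise. There are fewer than $n$ exceptions per window, so (\ref{reference}) holds. Moreover, $\overline f_0-e_0$ is a linear combination of the $w_k,v_k$ with $k\ge0$. Its conditional mean given $\mathcal F_0$ is zero, so $\overline m=m^B$.

(iv): The first bound holds because $m^\circ\in\mathcal S\cap\mathcal M$. For the second, $\|m^B\|^2=J_0-J_B$ and $g(m^B)\ge\|m^B\|^2-2\rho\|m^B\|\ge0$.
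\end{pf}

When $\Delta>0$, (\ref{KKT}) shows that the best safe estimator is the Bayes estimator for a mixture of the true model and one least favorable model. The next result gives a class of plants for which the true model alone suffices.

\begin{theorem}\label{th4}
In case (L), assume that $(A,C)$ is observable, that $A$ has spectral radius one, and that its largest Jordan block on the unit circle has size $\nu\ge2$. Let the $w_t$ and $v_t$ be independent and uniform on $\mathcal W=\omega\mathcal W_1$ and $\mathcal V$, where $\mathcal W_1$ and $\mathcal V$ are symmetric about the origin and have nonempty interior. Then for all sufficiently small $\omega>0$ and every stabilizing $L$, the Kalman gain included, one has $J^\star=J_B$ in steady state. Moreover, $J^\star/J_0\to0$ as $\omega\to0$, uniformly in $L$.
\end{theorem}

\begin{pf}
All constants depend only on $A,C,\mathcal W_1,\mathcal V$. We show that $J_0\ge c_0\omega^{1/\nu}$, and that $J_B$ and $\rho^2$ are $O(\omega^{2/(\nu+1)})$. Since $2/(\nu+1)>1/\nu$, Theorem \ref{th3}(iv) then gives the result.

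Let $\mathcal T(\zeta)$ be the transfer function from $[w/\omega,v]$ to $e$. From $e_{t+1}=A_Le_t+w_t-Lv_t$,
\[
\mathcal T(\zeta)\,[(\zeta I-A)\xi/\omega,\,-C\xi]=\xi\qquad\text{for all }\xi\in\mathbf C^n .
\]
Let $\xi_0,\dots,\xi_{\nu-1}$ be a Jordan chain at an eigenvalue $\zeta_0$ of modulus one. For $\xi=\sum_i(\zeta-\zeta_0)^i\xi_i$ we have $(\zeta I-A)\xi=(\zeta-\zeta_0)^\nu\xi_{\nu-1}$. Hence $|\mathcal T(\zeta)|$ is bounded away from zero on the arc $|\zeta-\zeta_0|\le\omega^{1/\nu}$. The covariance of $[w/\omega,v]$ is fixed and positive definite, so Parseval's identity gives the bound on $J_0$.

Let $\delta$ be the supremum of $|a_0-e_0|$ over the sequences $(a_t)_{t\le0}$ consistent with $(z_t)_{t<0}$. Every $m\in\mathcal M$ lies a.s.\ in the convex hull of these $a_0$, so $|m-e_0|\le\delta$. Therefore $J_B\le\E\delta^2$ and $\rho^2\le\E\delta^2$. It remains to bound $\E\delta^2$.

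The difference $q_t=a_t-e_t$ is bounded, and for $t<0$ it satisfies $q_{t+1}=Aq_t+O(\omega)$ and $v_t-Cq_t\in\mathcal V$. Its component in the stable subspace of $A$ is thus $O(\omega)$. Let $\xi$ be the component of $q_0$ in the spectral subspace of the unit circle, on which $A^{-k}=O(k^{\nu-1})$. Put
\[
M=\lceil\omega^{-1/(\nu+1)}\rceil,\qquad l_k(\xi)=CA^{-k}\xi,\qquad |\xi|_M=\max_{1\le k\le M}|l_k(\xi)| .
\]
Observability gives $|\xi|=O(|\xi|_M)$ for $M\ge n$. For $1\le k\le M$ we have $|Cq_{-k}-l_k(\xi)|\le\kappa$, where $\kappa=O(\omega M^\nu)=O(1/M)$. So $\xi$ belongs to the random convex set
\[
\Xi=\{\xi:\operatorname{dist}(v_{-k}-l_k(\xi),\mathcal V)\le\kappa,\ 1\le k\le M\} .
\]
This set contains the origin. For small $\omega$, it lies in the ball $|\xi|_M\le s_0=1+\operatorname{diam}\mathcal V$.

We need two facts. First, each entry of $l_k(\xi)$ is a linear combination of the functions $\zeta^{-k}(k/M)^i$, where $\zeta$ is an eigenvalue of modulus one and $0\le i<\nu$. These functions are bounded by one. As $M\to\infty$, their Gram matrix for the average over $1\le k\le M$ tends to a block diagonal matrix of Hilbert matrices, which is positive definite. Hence $M^{-1}\sum_k|l_k(\xi)|^2\ge2c_1^2|\xi|_M^2$ for large $M$ and some $c_1>0$. It follows that $|l_k(\xi)|\ge c_1|\xi|_M$ for at least $c_1^2M$ indices $k$. Second, there are $c_2,c_3>0$ such that
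\[
\Pr\{\operatorname{dist}(v_t-l,\mathcal V)>\sigma\}\ge c_2|l|-c_3\sigma\qquad\text{for }|l|\le s_0,\ 0\le\sigma\le s_0 .
\]
Indeed, translation by $l$ moves out of $\mathcal V$ a part of each parallel chord whose length is the smaller of $|l|$ and the length of the chord. The $\sigma$-neighborhood of $\mathcal V$ adds volume $O(\sigma)$.

Fix $\tau=\min\{1/2,\,c_1c_2/(4c_3)\}$ and let $\kappa/\tau\le s\le s_0$. The sphere $|\xi|_M=s$ has a $\tau s$-net of at most $(3/\tau)^n$ points. If $\Xi$ meets this sphere, some point $\xi'$ of the net satisfies $\operatorname{dist}(v_{-k}-l_k(\xi'),\mathcal V)\le2\tau s$ for all $k$. By the two facts and independence, this has probability at most $\exp(-c_1^3c_2Ms/2)$ for each $\xi'$. By convexity of $\Xi$,
\[
\Pr\Big\{\max_{\xi\in\Xi}|\xi|_M\ge s\Big\}\le(3/\tau)^n\exp(-c_1^3c_2Ms/2).
\]
Integrating over $s$ gives $\E\delta^2=O(\omega^2+\kappa^2+M^{-2})=O(\omega^{2/(\nu+1)})$.
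\end{pf}

The vehicle model in \cite{Kong2018} has $\nu=2$ and uniform noises on boxes. If its process noise is small enough, the estimator of Theorem \ref{th3}(iii) is therefore safe for all admissible noises and asymptotically Bayes optimal for the actual ones.

\section{\label{exam}Illustrative Example}

We give an example in which the limits have closed forms. Take (\ref{linear}) with $A=C=1$, $0<L<1$, $\mathcal W=[-1,1]$, $\mathcal V=[-\overline v,\overline v]$ and $\mathscr E=\{|e|\le1/L+\overline v\}$. The actual noises are independent zero-mean i.i.d.\ sequences with $|v_t|\le\overline v$, $|w_t|\le\omega$ and $\E w_t^2=\sigma^2>0$. Assume $2\omega/L+4\overline v\le1$, so that the declared bound on the process noise is loose. In steady state, $|e_t|\le\omega/L+\overline v$.

First, projection gains nothing here. Replacing $w_{t-1}$ by $w_{t-1}-e_t\in\mathcal W$ leaves the past data unchanged and makes the pre-estimate at time $t$ exact. So the pre-estimate always lies in the set of possible states. Applied at the first time with $d_t\ne0$, the same argument shows that a $0$-safe correction vanishes on these records. The condition $\varepsilon>0$ in Theorems \ref{th1} and \ref{th2} therefore cannot be dropped.

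Second, every sequence $x'_t\in y_t+\mathcal V$ is a consistent state trajectory. Its increments are at most $\omega+4\overline v\le1$ in size, and its error is at most $\omega/L+3\overline v\le1$. Since $\E[z_0\mid\mathcal F_0]=m^B$, it follows that
\[
\mathcal M=\{m\in\mathcal H:|m-m^B|\le\overline v\ \text{a.s.}\},\qquad
\Delta^2=\E(|m^B|-\overline v)_+^2,\qquad\rho=\overline v .
\]
By Proposition \ref{prop2}, the best safe correction is $d^\star=\operatorname{sign}(m^B)(|m^B|-\tau)_+$ for a threshold $\tau\in[0,\overline v]$. There are three regimes:
\begin{itemize}
\item[(i)] if $|m^B|\le\overline v$ a.s., then $J^\star=J_0$;
\item[(ii)] if $\E|m^B|^2\ge2\overline v\,\E|m^B|$, then $J^\star=J_B$;
\item[(iii)] otherwise $0<\tau<\overline v$, and $\E(|m^B|-\tau)_+^2=2(\overline v-\tau)\E(|m^B|-\tau)_+$.
\end{itemize}

Finally, $J_0\ge\sigma^2/(2L)$, while the predictor $y_{t-1}$ shows that $J_B\le\sigma^2+\overline v^2$. If $\overline v\le\sigma$ and $L\le1/12$, Theorem \ref{th3}(iv) gives $J^\star=J_B\le4LJ_0$. The safe upgrade then divides the error by at least $1/(4L)$, which can be arbitrarily large.

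\section{Conclusion}

We have determined how much an installed estimator can be safely improved under bounded noise. For stationary ergodic data, both the largest guaranteed improvement and the smallest safe mean square error are given by projections built from the Bayes estimators of the models that explain the data. Both are attained by moving horizon schemes that learn from the least favorable consistent trajectory. Safety of both schemes, and monotonicity in $\lambda$ up to $\varepsilon$ of the first, hold on every admissible trajectory. The exact limits are asymptotic and come without a rate, and the finite-time bounds apply only to a fixed set of features. Optimal rates, and tractable window problems for nonlinear plants that preserve the exact limits, remain open.

\begin{thebibliography}{99}

\bibitem{Rao} C. V. Rao, J. B. Rawlings, and J. H. Lee, Constrained linear state estimation--a moving horizon approach, \textit{Automatica}, Vol. 37, No. 10, pp. 1619--1628, 2001.

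\bibitem{Alessandri} A. Alessandri, M. Baglietto, and G. Battistelli, Receding-horizon estimation for discrete-time linear systems, \textit{IEEE Trans. Autom. Control}, Vol. 48, No. 3, pp. 473--478, 2003.

\bibitem{Kong2018} H. Kong and S. Sukkarieh, Metamorphic moving horizon estimation, \textit{Automatica}, Vol. 97, 2018; extended version, arXiv:1807.01845.

\bibitem{Kong2013} H. Kong, G. C. Goodwin, and M. M. Seron, Predictive metamorphic control, \textit{Automatica}, Vol. 49, No. 12, pp. 3670--3676, 2013.

\bibitem{Sui} D. Sui, T. A. Johansen, and L. Feng, Linear moving horizon estimation with pre-estimating observer, \textit{IEEE Trans. Autom. Control}, Vol. 55, No. 10, pp. 2363--2368, 2010.

\bibitem{Schiller} J. D. Schiller and M. A. M\"uller, Suboptimal nonlinear moving horizon estimation, arXiv:2108.13750, 2021.

\bibitem{Gharbi} M. Gharbi, B. Gharesifard, and C. Ebenbauer, Anytime proximity moving horizon estimation: stability and regret, \textit{IEEE Trans. Autom. Control}, Vol. 68, 2023.

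\bibitem{Petri} E. Petri, R. Postoyan, D. Astolfi, D. Ne\v{s}i\'c, and V. Andrieu, Hybrid multi-observer for improving estimation performance, arXiv:2303.06936, 2023.

\bibitem{Tsiamis} A. Tsiamis and G. Pappas, Online learning of the Kalman filter with logarithmic regret, arXiv:2002.05141, 2020.

\bibitem{Ye} L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, Online learning of Kalman filtering: from output to state estimation, arXiv:2603.27159, 2026.

\bibitem{Simon} D. Simon, Kalman filtering with state constraints: a survey of linear and nonlinear algorithms, \textit{IET Control Theory \& Applications}, Vol. 4, No. 8, pp. 1303--1318, 2010.

\bibitem{Li} Y.-F. Li, H.-W. Zha, and Z.-H. Zhou, Learning safe prediction for semi-supervised regression, \textit{Proc. of AAAI}, 2017.

\bibitem{KongY} Y. Kong, M. Song, Y. Wang, and Y. Wu, Calibration without ground truth, arXiv:2601.19862, 2026.

\bibitem{Rustichini} A. Rustichini, Minimizing regret: the general case, \textit{Games and Economic Behavior}, Vol. 29, pp. 224--243, 1999.

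\bibitem{Gemelos} G. M. Gemelos, S. Sigurj\'onsson, and T. Weissman, Universal minimax discrete denoising under channel uncertainty, \textit{IEEE Trans. Inf. Theory}, Vol. 52, No. 8, 2006.

\bibitem{EvenDar} E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman, Regret to the best vs. regret to the average, \textit{Machine Learning}, Vol. 72, pp. 21--37, 2008.

\bibitem{McMahan} H. B. McMahan and J. Abernethy, Minimax optimal algorithms for unconstrained linear optimization, \textit{Proc. of NIPS}, 2013.

\bibitem{Orabona} F. Orabona and D. P\'al, Coin betting and parameter-free online learning, \textit{Proc. of NIPS}, 2016.

\bibitem{Vovk} V. Vovk, A. Takemura, and G. Shafer, Defensive forecasting, \textit{Proc. of AISTATS}, 2005.

\bibitem{McGoff} K. McGoff and A. B. Nobel, Variational analysis of inference from dynamical systems, arXiv:1601.05033, 2016.

\bibitem{Hassibi} B. Hassibi and T. Kailath, On nonlinear filters for mixed $H^2/H^\infty$ estimation, \textit{Proc. of the American Control Conference}, 1997.

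\bibitem{Neely} M. J. Neely, Stochastic network optimization with application to communication and queueing systems, Morgan \& Claypool, 2010.

\bibitem{Weissman} T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav, Universal filtering via prediction, \textit{IEEE Trans. Inf. Theory}, Vol. 53, No. 4, 2007.

\bibitem{Kingman} J. F. C. Kingman, The ergodic theory of subadditive stochastic processes, \textit{J. Roy. Statist. Soc. B}, Vol. 30, pp. 499--510, 1968.

\bibitem{Luenberger} D. G. Luenberger, Optimization by vector space methods, Wiley, 1969.

\end{thebibliography}
\end{document}
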